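# On the Regret-Ratio Bound for Adaptive Influence Maximization: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** In adaptive influence maximization, seeds are placed one at a time while their cascade is being observed. Tong and Wang proved that when a seed must be placed every $d$ rounds, the greedy policy is a $(1-e^{-1/\alpha})$-approximation, where $\alpha$ is its regret ratio. In this paper, we give a short proof of their theorem from first principles. We run the greedy policy and its competitor separately on one live-edge graph and let both cascades die out. The marginal profits to be compared then become influences of a single node in graphs with some nodes deleted, and the comparison reduces to the fact that deleting nodes creates no paths. The proof needs neither the theory of adaptive submodularity nor any concatenation of policies or decision trees.

## 1 Introduction

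A message given to a few users of a social network can reach many others. Influence maximization, formulated by Kempe, Kleinberg and Tardos [1], asks which $k$ users should receive it first. In adaptive influence maximization (AIM), these seeds are chosen in sequence, and each choice may depend on the spread seen so far.

**Model and Problem Formulation.** We work in the Independent Cascade (IC) model, where each edge transmits influence independently with a known probability. A policy chooses the seeds, and its value is the expected number of nodes that end up active.

**General Feedback Model.** Tong and Wang [2] allow $d$ rounds of diffusion between consecutive seeds. The case $d=\infty$ is the Full Adoption model of Golovin and Krause [3]. For finite $d$, a seed may have to be chosen while earlier cascades are still growing, and adaptive submodularity can fail.

**The State-of-the-art.** The main theorem of [2] bounds the performance of the greedy policy through the *regret ratio*, the factor by which one seed would become more profitable if its choice could wait for the diffusion to end. The proof there builds a calculus of conditioned and concatenated decision trees and passes through six lemmas. The shortest other argument we know is due to Yuan and Tang [4]. It concatenates policies and imports its central inequality from the theory developed in [3].

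**This Paper.** Our contributions are as follows.

- We prove the theorem of [2] at full strength, from one identity and one chain of inequalities. No outside result is invoked.
- We note that the same lines cover a competitor with any delay and budget, and need only an averaged regret ratio.

**Road Map.** Sec. 2 reviews earlier work and Sec. 3 fixes notation. Sec. 4 states the theorem, whose entire proof is Sec. 4.4. Secs. 5 and 6 give further questions and a summary.

## 2 Related Work

Golovin and Krause [3] obtained the ratio $1-1/e$ under Full Adoption in two stages. They proved adaptive submodularity by coupling two conditional distributions, and they used policy concatenation to extend the greedy analysis of Nemhauser, Wolsey and Fisher [5]. Huang *et al.* [6] extended the second stage to randomized policies whose accuracy varies between steps. Our closing recurrence is the usual one from this line of work.

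The theorem proved here belongs to Tong and Wang [2]. So does the step of letting the greedy cascade finish for the sake of the analysis, which they relate to the lazy seeding of Mossel and Roch [7]. The $\beta$-greedy policy of Yuan and Tang [4, Sec. 5] (see also [8]) waits, in the case of unit costs, until the regret ratio is at most $1/\beta$. The proof of their Theorem 5 has the same outline as our chain (4) and can be adapted to give the theorem. However, it justifies the step corresponding to our Lemma 1 by citing adaptive submodularity, and so rests on both stages of [3].

Our tools are classical: the live-edge view of [1], the principle of deferred decisions, and the residual graph left by a finished cascade (see, e.g., [6]). The closest use of them that we know is by de Azevedo and Hennebelle [9], who study adaptivity gaps under Full Adoption. They use that residual edges keep their distribution and that deleting nodes cannot raise influence, and they bound what a policy can add to a finished cascade. Our contribution is to show that these elementary facts suffice for the regret-ratio theorem, for every $d$.

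In another direction, Peng and Chen [10] proved the ratio $\frac14(1-1/e)$ when only the out-edges of the seeds are revealed. That bound does not involve the regret ratio and does not imply the theorem.

## 3 Preliminaries

The model is that of [2], in lighter notation.

### 3.1 IC Model

**Definition 1 (IC Model).** Let $G=(V,E)$ be a finite directed graph. Independently, each edge $e$ is *live* with probability $p_e\in(0,1]$ and *dead* otherwise. We write $\psi$ for the random vector of all edge states. For $S\subseteq V$, let $R(S)$ be the set of nodes reachable from $S$ along live edges, including $S$ itself, and put $R(v)=R(\{v\})$.

**Definition 2 (Round).** In a round, every active node that has not yet had its turn tests its edges to inactive nodes. The states of the tested edges are observed, and the heads of the live ones become active. The diffusion has *terminated* when every active node has had its turn. Further rounds then change nothing.

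**Remark 1.** At termination, every active node is reachable from a seed and no live edge leaves the active set. Hence the active set is $R(\text{seeds})$, whenever the seeds were placed. Everything below also holds if a node tests all of its out-edges.

### 3.2 Realizations and Status

**Definition 3 (Realization and Status).** A *realization* $\phi$ assigns states to some of the edges, and $\phi\prec\psi$ means that $\psi$ agrees with $\phi$. A *status* $U=(S,\phi)$ consists of the active set and the edge states observed so far. In the initial status $U_\emptyset$, both are empty. We consider only statuses that occur with positive probability.

### 3.3 Counting Active Nodes

**Definition 4 (Marginal Profit).** For a status $U=(S,\phi)$ and a node $v$, let

$$
\Delta f(U,v)=\mathbb E\big[\,|R(v)\setminus R(S)|\;\big|\;\phi\prec\psi\,\big],
\qquad
M(U)=\max_{v\in V}\Delta f(U,v).
$$

The first quantity is written $\Delta f_\infty(S,v,\phi)$ in [2].

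## 4 AIM Problem and Greedy Strategy

### 4.1 Problem Statement

Fix $k\in\mathbb Z^+$ and $d\in\mathbb Z^+\cup\{\infty\}$.

**Definition 5 ($(\pi,k,d)$-process).** A *policy* $\pi$ maps statuses to nodes. The process starts at $U_\emptyset$ and performs $k$ iterations. An iteration at status $U$ activates $\pi(U)$, if it is inactive, and then runs $d$ rounds (to termination if $d=\infty$). After the last iteration, the diffusion runs to termination. The expected number of active nodes at the end is $F(\pi,k,d)$.

The $(k,d)$-AIM problem is to maximize $F(\pi,k,d)$ over $\pi$.

**Definition 6 (Greedy Policy).** At status $U$, the policy $\pi_g$ chooses a node $v$ with $\Delta f(U,v)=M(U)$. Ties are broken by any fixed rule.

### 4.2 Regret Ratio

**Definition 7 (Regret Ratio [2]).** For $U=(S,\phi)$, let $\mathcal U_\infty(U)$ be the set of statuses at which the diffusion can terminate from $U$ when no seed is added. Put

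$$
N(U)=\sum_{W=(S',\phi')\in\,\mathcal U_\infty(U)}\Pr[\phi'\prec\psi\mid\phi\prec\psi]\;M(W),
\qquad
\alpha(U)=\frac{N(U)}{M(U)}.
$$

The decision tree $T_g$ of the $(\pi_g,k,d)$-process lists the statuses at which that process may choose a seed. Its regret ratio $\alpha(T_g)$ is the maximum of $\alpha(U)$ over these statuses.

**Remark 2.** Our $\alpha(U)$ is $\alpha_{\infty,\infty}(U)$ in [2]. If $M(U)=0$, then $R(S)=V$ almost surely given $\phi$, so $N(U)=0$ and we read the ratio as $1$. Since $\alpha(U_\emptyset)=1$, we always have $\alpha(T_g)\ge1$.

### 4.3 Main Result

**Theorem 1 (Tong and Wang [2]).** *Every policy $\pi_*$ satisfies*

$$
F(\pi_g,k,d)\ \ge\ \big(1-e^{-1/\alpha(T_g)}\big)\,F(\pi_*,k,d).
$$

### 4.4 Proof of Theorem 1

We run the two policies separately on the same $\psi$. Let $a_1,\dots,a_k$ be the seeds of $\pi_g$ and $b_1,\dots,b_k$ those of $\pi_*$. For $0\le i,j\le k$, put

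$$
A_i=R(\{a_1,\dots,a_i\}),\qquad B_j=R(\{b_1,\dots,b_j\}).
$$

Let $U_i$ be the status of the greedy run after $i$ iterations. Let $W_i$ be the status at which the diffusion would then terminate if no further seed were placed. Define $W_j^*$ in the same way for $\pi_*$. By Remark 1, the active sets of $W_i$ and $W_j^*$ are $A_i$ and $B_j$.

**Property 1.** *Let $(S,\phi)$ be a possible value of $U_i$, $W_i$ or $W_j^*$. The event that this value is taken is $\{\phi\prec\psi\}$, and it involves only edges with tails in $S$. The run leading to this value is the same throughout the event.*

*Proof.* Only active nodes test edges, and $\phi$ records exactly the results of the tests. Fix an outcome that gives the value $(S,\phi)$. By induction on the steps, any outcome that agrees with $\phi$ produces the same seeds, tests and results. An outcome that disagrees with $\phi$ cannot produce $\phi$. ∎

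In particular, $W_j^*$ determines the next seed $b_{j+1}$, because the status at which $\pi_*$ chooses it occurs on the way to $W_j^*$. Also, the active set of $U_i$ lies between $\{a_1,\dots,a_i\}$ and $A_i$, so it reaches exactly $A_i$. Definitions 4 and 7 therefore read

$$
\Delta f(Z,v)=\mathbb E\big[\,|R(v)\setminus A_i|\;\big|\;Z\,\big]\ \text{ for } Z\in\{U_i,W_i\},
\qquad
N(U_i)=\mathbb E[M(W_i)\mid U_i]. \tag{1}
$$

**Lemma 1.** *For $0\le i,j<k$, we have $\mathbb E\,|R(b_{j+1})\setminus(A_i\cup B_j)|\le\mathbb E\,M(W_i)$.*

*Proof.* For a fixed set $X\subseteq V$, let $\sigma(v,X)$ be the expected number of nodes that $v$ reaches along live edges of $G-X$, with $\sigma(v,X)=0$ if $v\in X$. Deleting nodes creates no paths, so $\sigma(v,X)$ is nonincreasing in $X$.

Condition on $W_i$ and $W_j^*$, which fixes $X=A_i\cup B_j$. No live edge leaves $X$, so $R(v)\setminus X$ is exactly the set that $v$ reaches in $G-X$. By Property 1, the conditioning involves only edges with tails in $X$, so the edges of $G-X$ keep their original distribution. Thus, for every $v$,

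$$
\mathbb E\big[\,|R(v)\setminus(A_i\cup B_j)|\;\big|\;W_i,W_j^*\,\big]=\sigma(v,A_i\cup B_j). \tag{2}
$$

Since $B_0=\emptyset$ and $W_0^*=U_\emptyset$, the case $j=0$ together with (1) says that $\Delta f(W_i,v)=\sigma(v,A_i)$. Hence, for every $j$ and $v$,

$$
\sigma(v,A_i\cup B_j)\le\sigma(v,A_i)\le M(W_i). \tag{3}
$$

The conditioning fixes $b_{j+1}$, so we may put $v=b_{j+1}$ in (2) and (3) and take expectations. ∎

*Proof of Theorem 1.* Write $\alpha=\alpha(T_g)$, $f_i=\mathbb E|A_i|$ and $F_*=\mathbb E|B_k|=F(\pi_*,k,d)$. The sets $R(b_{j+1})\setminus B_j$ partition $B_k$. So, for $0\le i<k$,

$$
\begin{aligned}
F_*-f_i\ \le\ \mathbb E|B_k\setminus A_i|
&=\sum_{j=0}^{k-1}\mathbb E\,|R(b_{j+1})\setminus(A_i\cup B_j)|\\
&\le k\,\mathbb E\,M(W_i) &&\text{by Lemma 1}\\
&\le k\alpha\,\mathbb E\,M(U_i) &&\text{by (1) and Def. 7}\\
&=k\alpha\,\mathbb E\,|R(a_{i+1})\setminus A_i| &&\text{by (1) and Def. 6}\\
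&=k\alpha\,(f_{i+1}-f_i).
\end{aligned}
\tag{4}
$$

Rearranging gives $F_*-f_{i+1}\le(1-\frac1{k\alpha})(F_*-f_i)$. Since $k\alpha\ge1$ and $f_0=0$,

$$
F_*-F(\pi_g,k,d)=F_*-f_k\le\Big(1-\frac1{k\alpha}\Big)^kF_*\le e^{-1/\alpha}F_*. \qquad ∎
$$

### 4.5 Discussions

**Remark 3 (Where the Proof Is Simpler).** Two choices account for the saving.

First, *both* cascades are finished before we condition. In [2], the competitor's cascade is left in progress, so a terminated status must be compared with an unterminated one. This takes three supplementary lemmas, which split the edges into three classes and match realizations term by term. Finishing the competitor's cascade costs nothing, because its next seed remains determined. Both sides of the comparison then become values of the one function $\sigma(v,\cdot)$. The same step removes the need for the coupling of [3], on which [4] depends.

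Second, neither policy is ever run after the other. We only take the union of two random sets. The concatenation lemma [2, Lemma 3] is replaced by $|B_k|-|A_i|\le|B_k\setminus A_i|$. The delayed process and the regrouping of sums over concatenated trees [2, Lemmas 2 and 4] are not needed.

**Remark 4 (A Stronger Form).** Lemma 1 does not use the delay or the budget of $\pi_*$, so these may be any $d'\in\mathbb Z^+\cup\{\infty\}$ and $\ell\in\mathbb Z^+$. By (1), $\Delta f(U_i,v)=\mathbb E[\Delta f(W_i,v)\mid U_i]$, and so $\mathbb E M(U_i)\le\mathbb E M(W_i)$. Put

$$
\beta_i=\frac{\mathbb E M(U_i)}{\mathbb E M(W_i)}\in\Big[\frac1{\alpha(T_g)},\,1\Big],
$$

reading $0/0$ as $1$. With $F_*=F(\pi_*,\ell,d')$, chain (4) becomes $\beta_i(F_*-f_i)\le\ell\,(f_{i+1}-f_i)$. The same recurrence gives

$$
F(\pi_g,k,d)\ \ge\ \big(1-e^{-(\beta_0+\dots+\beta_{k-1})/\ell}\big)\,F(\pi_*,\ell,d').
$$

Refinements of these kinds appear in [3] (unequal budgets), [4] (a fully adaptive competitor) and [6] (step-dependent ratios).

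## 5 Future Work

**Other Diffusion Models.** Identity (2) uses the independence of edges with different tails. This fails in the live-edge form of the Linear Threshold model. A footnote of [2] mentions that model, but the definitions and proofs there are for the IC model, and we make no claim beyond IC. It would be useful to know what can replace (2) in that setting.

**Tightness.** Our argument does not decide whether $1-e^{-1/\alpha}$ is the best possible guarantee for a given $\alpha>1$.

## 6 Conclusion

We have given a short, self-contained proof of the regret-ratio theorem of Tong and Wang. Once the cascades of both policies have finished, marginal profits are influences in a residual graph. The theorem then follows from monotonicity under node deletion and the standard greedy recurrence.
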